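\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Sharp comparison for non-local switching systems]{Non-local systems of variational inequalities related to optimal switching: sharp regularity and growth conditions for comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider viscosity solutions of the system
\[
\min\Bigl\{-F_i[u_i],\ u_i-\max_{j\ne i}(u_j-c_{i,j})\Bigr\}=0,\quad u_i(\cdot,T)=g_i,\quad i\in\{1,\dots,d\},
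\]
in $\R^N\times(0,T]$. Here $F_i$ is a possibly degenerate parabolic Bellman--Isaacs operator with a non-local part of L\'evy--It\^o form. Its coefficients are continuous and grow at most linearly, and its jumps are bounded by $(A+b|x|)\min\{|z|,1\}$. The costs $c_{i,j}$ are continuous, may change sign, and have positive sums along loops. For every L\'evy measure we prove the comparison principle under two integral tests, one on the moduli of continuity of the coefficients and one on the growth of the solutions. These replace the Lipschitz continuity and the polynomial growth assumed by Lundstr\"om, Nystr\"om and Olofsson. Both tests are necessary for comparison to hold throughout the class, the first when $N\ge2$ and the second in every dimension. Under the first test, for compatible data of polynomial growth, we also show that a continuous solution exists as soon as there is one supersolution of polynomial growth.
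\end{abstract}

\maketitle

\section{Introduction and statement of main results}
\noindent This paper concerns the problem
\begin{equation}\label{sys}
\begin{split}
&\min\bigl\{-F_i[u_i],\ u_i-M_iu\bigr\}=0\quad\text{in }\R^N\times(0,T),\\
&u_i(x,T)=g_i(x),\qquad i\in\{1,\dots,d\},
\end{split}
\end{equation}
where $d\ge2$, $M_iu=\max_{j\ne i}(u_j-c_{i,j})$ and
\[
F_i[\phi]=\partial_t\phi+\sup_{\alpha\in\Gamma_1}\inf_{\beta\in\Gamma_2}\bigl(\cA_i^{\alpha,\beta}\phi+\psi_i^{\alpha,\beta}\bigr).
\]
The sets $\Gamma_1,\Gamma_2$ are compact metric spaces, and we write $\gamma=(\alpha,\beta)\in\Gamma=\Gamma_1\times\Gamma_2$. The linear operators are
\begin{equation}\label{op}
\begin{split}
\cA_i^\gamma\phi(x,t)={}&\tr(\sigma\sigma^*D^2\phi)+\lan a,D\phi\ran\\
&+\int_{\R^l\setminus\{0\}}\bigl[\phi(x+\eta,t)-\phi(x,t)-\chi_{\{|z|\le1\}}\lan\eta,D\phi\ran\bigr]\nu(dz).
\end{split}
\end{equation}
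Here $\sigma=\sigma_i^\gamma(x,t)$ is an $N\times N$ matrix, $a=a_i^\gamma(x,t)$ and $\eta=\eta_i^\gamma(x,t,z)$ take values in $\R^N$, and $\nu$ is a positive Radon measure. We call $F_i$ linear if $\Gamma$ is a single point.

System \eqref{sys} is the dynamic programming equation of an optimal switching problem. A facility operates in one of $d$ modes while the market follows a jump diffusion generated by \eqref{op}. In mode $i$ it earns $\psi_i$ per unit time, and $g_i$ at time $T$. A change from mode $i$ to mode $j$ costs $c_{i,j}(x,t)$, a negative cost being a subsidy. The parameters $\alpha,\beta$ describe further controls and model uncertainty.

Lundstr\"om, Nystr\"om and Olofsson \cite{LNO14} proved a comparison principle for \eqref{sys} when the coefficients are Lipschitz continuous, the jumps are bounded and the solutions grow polynomially. We determine how far the assumptions on regularity (for $N\ge2$) and on growth can be relaxed.

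\subsection{Assumptions}
Throughout, $c_{i,j}$ and $g_i$ are continuous on $\R^N\times[0,T]$ and $\R^N$, respectively. The functions $a,\sigma,\psi$ and, for each $z$, the function $\eta$ are continuous in $(x,t,\gamma)\in\R^N\times[0,T]\times\Gamma$, and $\eta$ is Borel measurable in $z$. Put $\hat z=\min\{|z|,1\}$. We assume, for some $A\ge1$ and $b\ge0$, that
\begin{equation}\label{bounds}
\int\hat z^2\,\nu(dz)<\infty,\qquad |a|+|\sigma|\le A(1+|x|),\qquad|\eta|\le(A+b|x|)\hat z.
\end{equation}
We also assume the no-loop condition: for distinct $i_1,\dots,i_k$, $k\ge2$,
\begin{equation}\label{loop}
c_{i_1,i_2}+\dots+c_{i_{k-1},i_k}+c_{i_k,i_1}>0\quad\text{in }\R^N\times[0,T].
\end{equation}

We turn to regularity. A \emph{modulus} is a concave increasing homeomorphism of $[0,1]$. Given moduli $\omega_1,\omega_2,\omega_3$, we assume that for each $R$ there is $L\ge1$ such that
\begin{equation}\label{mod}
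\begin{gathered}
|a(x,t)-a(y,t)|\le L\omega_1(r),\qquad|\sigma(x,t)-\sigma(y,t)|\le L\omega_2(r),\\
|\eta(x,t,z)-\eta(y,t,z)|\le L|z|\omega_3(r)
\end{gathered}
\end{equation}
for all $t,i,\gamma$, whenever $|x|,|y|\le R$, $r=|x-y|\le1$ and $|z|\le1$. No modulus is prescribed for $|z|>1$. The first test is
\begin{equation}\label{O}
\int_0^1\frac{dr}{r\,m(r)}=\infty,\qquad m(r):=\frac{\omega_1(r)}r+\Bigl(\frac{\omega_2(r)}r\Bigr)^2+\Psi\Bigl(\frac{\omega_3(r)}r\Bigr).
\end{equation}
We treat two cases, with different functions $\Psi$. In the \emph{general case} nothing more is assumed, and
\begin{equation}\label{Psi1}
\Psi(\lambda)=\int_{|z|\le1}\min\{\lambda^2|z|^2,\lambda|z|\}\,\nu(dz).
\end{equation}
In the \emph{symmetric case} $\nu$ is invariant under $z\mapsto-z$, $\eta$ is odd in $z$, and
\begin{equation}\label{Psi2}
\Psi(\lambda)=\int_{|z|\le1}\log(1+\lambda^2|z|^2)\,\nu(dz).
\end{equation}
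As part of the symmetric case we also require that
\begin{equation}\label{extra}
\int_1^\infty\frac{d\lambda}{\lambda\Psi(\lambda)}<\infty\qquad\text{or}\qquad\omega_3(r)\le Cr^\theta\ \text{ for some }C,\theta>0.
\end{equation}

Finally we describe growth. Let $h:[0,\infty)\to[1,\infty)$ be continuous and non-decreasing, and put
\[
H(s)=\int_0^sh,\qquad w(x)=\exp H(\log^+|x|).
\]
Constant $h$ gives polynomial growth. The second test is
\begin{equation}\label{G}
\int_0^\infty\frac{ds}{S(h(s))}=\infty,\qquad S(p):=p+\int\hat z\bigl[(1+b\hat z)^p-1\bigr]\nu(dz).
\end{equation}
By convexity the last integrand is at most $\hat z^2(1+b)^p$ for $p\ge1$, so $S$ is finite.

\subsection{Statement of main results}
Sub- and supersolutions are semi-continuous functions on $\Omega=\R^N\times(0,T]$, see Definition \ref{visc}. Our main result is the following comparison principle.

\begin{theorem}\label{T1}
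Assume \eqref{bounds}, \eqref{loop} and \eqref{mod}, in either the general or the symmetric case, and assume \eqref{O} and \eqref{G}. Let $u$ be a subsolution and $v$ a supersolution of \eqref{sys}, with $u_i-v_i\le Cw$ in $\Omega$ for all $i$ and some $C$. Then $u_i\le v_i$ in $\Omega$ for all $i$.
\end{theorem}

No growth condition is imposed on $\psi_i$, $c_{i,j}$ or $g_i$. The next theorem shows that the tests are necessary, for each individual choice of $\nu$, $b$, the moduli and $h$.

\begin{theorem}\label{T2}
Let $\nu$ with $\int\hat z^2\,d\nu<\infty$, $b\ge0$, $\omega_1,\omega_2,\omega_3$ and $h$ be given, and let $c_{i,j}=1$ for $i\neq j$.
\begin{enumerate}
\item[(i)] Suppose that $N\ge2$ and that \eqref{O} fails, with $\Psi$ as in \eqref{Psi1}. Then there is a linear operator, common to all modes and satisfying \eqref{bounds} and \eqref{mod} with $\psi=0$, for which comparison fails between a subsolution and a supersolution of linear growth. If $\nu$ is symmetric and \eqref{O} fails with $\Psi$ as in \eqref{Psi2}, the same holds with $\eta$ odd in $z$.
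\item[(ii)] Suppose that $N\ge1$ and that \eqref{G} fails, and let $g_i=0$. Then there is a linear operator, common to all modes and satisfying \eqref{bounds}, with coefficients linear in $x$ and $\psi=0$, for which \eqref{sys} has a classical subsolution $u\not\equiv0$ with $0\le u_i\le Cw$. Moreover, $u$ and $0$ are both classical solutions of \eqref{sys} for a Bellman operator with two controls, coefficients of the same kind, and continuous, possibly unbounded, $\psi\le0$.
\end{enumerate}
\end{theorem}

To state the existence theorem, call $f$ \emph{polynomially semiconcave} if there are $C,q$ with the following property. For all $R\ge1$, on $B(0,R)\times[0,T]$ the function $f$ is Lipschitz with constant $CR^q$, and $f-CR^q|x|^2$ is concave in $x$.

\begin{theorem}\label{T3}
Assume \eqref{bounds}, \eqref{loop}, \eqref{mod} and \eqref{O}, in either the general or the symmetric case. Let $\psi_i^\gamma$ and $g_i$ have polynomial growth, uniformly in $t,\gamma$, and let $g_i\ge g_j-c_{i,j}(\cdot,T)$ for $i\ne j$. Then \eqref{sys} has a solution of polynomial growth, continuous in $\Omega$, if and only if it has a supersolution of polynomial growth. This solution is unique in each class $\{|u_i|\le Cw\}$ that contains it and satisfies \eqref{G}.

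The solution exists, and is continuous on $\R^N\times[0,T]$, in each of the following situations:
\begin{enumerate}
\item[(a)] the $c_{i,j}$ are non-negative;
\item[(b)] the $c_{i,j}$ are polynomially semiconcave;
\item[(c)] the $c_{i,j}$ are uniformly continuous, and the sums in \eqref{loop} are bounded below by a positive constant.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 1.1 of \cite{LNO14} follows from Theorem \ref{T1} with $\omega_j(r)=r$, $b=0$ and $h$ constant. Theorem 1.3 of \cite{LNO14} is contained in Theorem \ref{T3}(b), which needs neither a triangle inequality for the costs nor common Lipschitz terminal data.
\end{remark}

\begin{remark}
Let $\nu(dz)=|z|^{-l-\kappa}dz$ for $|z|\le1$, where $0<\kappa<2$, and let $\omega_j(r)\asymp r(\log\frac1r)^{\theta_j}$ near $0$. For large $\lambda$ the function \eqref{Psi1} is comparable to $\lambda$, $\lambda\log\lambda$ or $\lambda^\kappa$ when $\kappa<1$, $\kappa=1$ or $\kappa>1$, respectively. The function \eqref{Psi2} is always comparable to $\lambda^\kappa$. Hence \eqref{O} holds exactly when $\theta_1\le1$, $\theta_2\le\frac12$ and
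\[
\theta_3\le\min\{1,1/\kappa\}\ \text{ (general case)},\qquad\theta_3\le1/\kappa\ \text{ (symmetric case)}.
\]
For $\kappa=0$, as for variance gamma processes, \eqref{Psi2} is comparable to $(\log\lambda)^2$. The symmetric case then admits $\omega_3(r)\asymp r\exp\sqrt{\log(1/r)}$.
\end{remark}

\begin{remark}
If $b=0$, then \eqref{G} reads $\int^\infty ds/h(s)=\infty$, which is T\"acklind's condition in the variable $\log|x|$. For example, the growth $\exp((\log|x|)^2(\log\log|x|)^\theta)$ is allowed exactly when $\theta\le1$.

If $b>0$ and $\nu(\{|z|\ge1\})>0$, then $S(p)\asymp(1+b)^p$. Let $w_n$ be the value of $w$ at $|x|=(1+b)^n$. Then \eqref{G} becomes the Denjoy--Carleman condition $\sum_nw_n/w_{n+1}=\infty$. For example, the growth $|x|^{\theta\log\log|x|}$ is allowed exactly when $\theta\le1/\log(1+b)$.
\end{remark}

\begin{remark}
Necessity refers to the whole class of operators. A particular operator, for instance a non-degenerate one, may satisfy comparison under weaker conditions. We do not claim that \eqref{O} is necessary when $N=1$. The supersolution in Theorem \ref{T2}(i) is discontinuous, so that result concerns the comparison principle and not uniqueness among continuous solutions.
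\end{remark}

\subsection{The results in relation to the current literature}
Non-local switching systems with constant costs were studied by Biswas, Jakobsen and Karlsen \cite{BJK10}, and with signed variable costs in \cite{LNO14}. The closest later work is that of Lundstr\"om, Olofsson and \"Onskog \cite{LOO19}. They allow mode-dependent operators, and prove existence for semiconcave costs satisfying a triangle inequality and for locally Lipschitz terminal data. Hamad\`ene and Zhao \cite{HZ15} and Hamad\`ene, Mnif and Neffati \cite{HMN26} treat non-negative costs by means of reflected backward equations. All these papers assume Lipschitz coefficients and solutions of at most polynomial growth. Some have features that we do not cover, such as jumps that are unbounded in $z$ and terms of order zero in \cite{LOO19}, and non-monotone drivers in \cite{HMN26}.

The test \eqref{O} has precedents in the theory of pathwise uniqueness for stochastic equations. Its first term is Osgood's, and its second is that of Watanabe and Yamada \cite{WY71}, who also gave radial counterexamples. Tsuchiya \cite{Ts06} treated multidimensional equations with symmetric stable noise. Sufficient conditions of Osgood type for general jumps, including conditions on truncated moments similar to \eqref{Psi1}, are found in \cite{XZ19,KZ20}. We are not aware of an earlier necessary and sufficient condition for a prescribed L\'evy measure, or of an earlier use of \eqref{Psi2} for this purpose.

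Concerning growth, T\"acklind \cite{T36} found the uniqueness classes of the heat equation. For semilinear integro-differential systems with bounded jumps, Barles, Buckdahn and Pardoux \cite{BBP97} reached the growth $\exp(C(\log|x|)^2)$. Br\"andle, Chasseigne and Ferreira \cite{BCF11} obtained nearly optimal classes for convolution equations. To our knowledge the exact test \eqref{G} for operators with jumps is new, also for a single equation.

Several tools are borrowed. The use of \eqref{loop} is due to Ishii and Koike \cite{IK91}. Lemma \ref{two} is a variant of the non-local maximum principles of \cite{JK06,BI08}. The plan of first deriving an inequality for the difference of two solutions follows \cite{BBP97}. The iteration over growing balls is modelled on the usual proof of T\"acklind's theorem. Existence rests on Ishii's form of Perron's method \cite{I87}.

\subsection{Outline of the paper}
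Section \ref{S2} contains notation and the definition of solutions. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}, respectively.

\section{Preliminaries}\label{S2}

\subsection{Notation}
We write $\zeta=(x,t)$, and $\|\cdot\|$ is the operator norm. A \emph{test function} is a function on $\R^N\times(0,T)$ with two continuous derivatives in $x$ and one in $t$. A \emph{cylinder} is the product of a closed ball and a compact subinterval of $(0,T)$.

By \eqref{bounds}, all jumps from $x$ land in the closed ball $J(x)$ with centre $x$ and radius $A+b|x|$. Thus \eqref{op} makes sense without any growth condition on $\phi$. We say that $f$ has an \emph{admissible maximum} at $\zeta_0=(x_0,t_0)$, $0<t_0<T$, if $f\le f(\zeta_0)$ in a neighbourhood of $J(x_0)\times\{t_0\}$. Admissible minima are defined likewise. Such a neighbourhood is also a neighbourhood of $J(x)\times\{t\}$ for all $(x,t)$ close to $\zeta_0$.

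Two facts will be used repeatedly. If $f$ is twice differentiable at an admissible maximum, then $\partial_tf=0$ and $\cA_i^\gamma f\le0$ there. If $\phi$ is a test function, then $\cA_i^\gamma\phi(\zeta)$ is continuous in $(\zeta,\gamma)$ by dominated convergence, and so $F_i[\phi]$ is continuous.

We also need two classical results on a function $f$ that is semiconvex near a compact convex set $Q$ with non-empty interior. By Alexandrov's theorem, $f$ has a second order Taylor expansion almost everywhere. Jensen's lemma states that if all maximum points of $f$ over $Q$ are interior, then for each $\delta>0$ the points that maximize $f+\lan p,\cdot\ran$ over $Q$ for some $|p|\le\delta$ form a set of positive measure. See \cite{J88} and the appendix of \cite{CIL92}.

\subsection{Viscosity solutions}

\begin{definition}\label{visc}
A vector $u$ of locally bounded upper semi-continuous functions on $\Omega$ is a \emph{subsolution} of \eqref{sys} if $u_i(\cdot,T)\le g_i$ for all $i$, and
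\[
\min\{-F_i[\phi],\,u_i-M_iu\}\le0\quad\text{at }\zeta_0
\]
whenever $\phi$ is a test function with $\phi\ge u_i$ in $\R^N\times(0,T)$ and $\phi(\zeta_0)=u_i(\zeta_0)$. A \emph{supersolution} is locally bounded and lower semi-continuous, and satisfies the same conditions with all three inequalities reversed. A \emph{solution} is both.
\end{definition}

\begin{remark}
In \cite{LNO14} the test function is replaced by $u_i$ in the part of the integral where $z$ is bounded away from $0$. By monotonicity of the integral, sub- and supersolutions in that sense satisfy Definition \ref{visc}. For linear operators the converse follows by approximating $u_i$ pointwise by test functions that agree with $\phi$ near $\zeta_0$. This equivalence is standard, see \cite{BI08} and \cite[Lemma 2.1]{BJK10}.
\end{remark}

\begin{lemma}\label{test}
Let $u$ be a subsolution and $v$ a supersolution. Let $\phi$ be a test function, or a continuous function with a second order Taylor expansion in $(x,t)$ at $\zeta_0$.
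\begin{enumerate}
\item[(i)] If $u_i-\phi$ has an admissible maximum at $\zeta_0$ and $u_i(\zeta_0)>M_iu(\zeta_0)$, then $F_i[\phi](\zeta_0)\ge0$.
\item[(ii)] If $v_i-\phi$ has an admissible minimum at $\zeta_0$, then $F_i[\phi](\zeta_0)\le0$.
\item[(iii)] $v_i\ge M_iv$ everywhere in $\R^N\times(0,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), assume $\phi(\zeta_0)=u_i(\zeta_0)$, put $E=J(x_0)\times\{t_0\}$ and fix $\e>0$. We choose local majorants of $u_i$. Near $\zeta_0$ take $\phi$ if it is a test function, and otherwise its Taylor polynomial plus $\e|\zeta-\zeta_0|^2$. Near any other point of $E$ take a constant lying between $\phi$ and $\phi+2\e|\zeta-\zeta_0|^2$. Near a point outside $E$ take a large constant, on a neighbourhood whose closure misses $E$. A partition of unity yields a test function $\phi_\e\ge u_i$ with
\[
\phi\le\phi_\e\le\phi+2\e|\zeta-\zeta_0|^2\quad\text{on $E$ and near }\zeta_0.
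\]
Hence $0\le F_i[\phi_\e](\zeta_0)\le F_i[\phi](\zeta_0)+C\e$, which proves (i). The same argument proves (ii), and gives $v_i\ge M_iv$ at the points considered there.

For (iii), minimize $v_i+n|\zeta-\zeta_0|^2$ over a cylinder that is a neighbourhood of $E$. The minimum points $\zeta_n$ tend to $\zeta_0$, so they are eventually admissible. Thus $v_i(\zeta_0)\ge v_i(\zeta_n)\ge M_iv(\zeta_n)$, and $M_iv$ is lower semi-continuous.
\end{proof}

\section{The comparison principle: proof of Theorem \ref{T1}}\label{S3}
\noindent In this section the assumptions of Theorem \ref{T1} are in force. We begin with two reductions. If $\nu=0$, we take $\eta=0$ and $b=0$. We may also assume \eqref{extra} in the general case. Indeed, if $\nu(\{|z|\le1\})>0$, then $\Psi(\lambda)\ge\lambda\Psi(1)>0$ for $\lambda\ge1$. Otherwise we can put $\eta=0$ for $|z|\le1$ and $\omega_3(r)=r$ without changing the operators or $m$.

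For a modulus $\omega$, the quotient $\omega(r)/r$ is non-increasing and at least $1$. Hence $m$ is continuous, positive and non-increasing. In both cases
\begin{equation}\label{doubling}
\Psi(L\lambda)\le L^2\Psi(\lambda)\quad\text{for }L\ge1.
\end{equation}

Fix a mode $k$. Let $\cA^\gamma_\zeta$ be the operator $\cA_k^\gamma$ with its coefficients frozen at $\zeta$. Let $\cG^\gamma_{\zeta,\zeta'}$ be the operator of the form \eqref{op} in the variables $(x,y)\in\R^{2N}$ with the constant coefficients
\[
\begin{pmatrix}a_k^\gamma(\zeta)\\a_k^\gamma(\zeta')\end{pmatrix},\qquad
\begin{pmatrix}\sigma_k^\gamma(\zeta)\\\sigma_k^\gamma(\zeta')\end{pmatrix},\qquad
\begin{pmatrix}\eta_k^\gamma(\zeta,z)\\\eta_k^\gamma(\zeta',z)\end{pmatrix}.
\]
It maps $f_1(x)-f_2(y)$ to $\cA_\zeta^\gamma f_1(x)-\cA_{\zeta'}^\gamma f_2(y)$. For a cylinder $Q$, put $Q^{(2)}=\{(x,y,t):(x,t),(y,t)\in Q\}$.

\begin{lemma}\label{two}
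Let $\zeta_0=(x_0,t_0)$, $\zeta_0'=(y_0,t_0)$, and let the cylinder $Q$ be a neighbourhood of $(J(x_0)\cup J(y_0))\times\{t_0\}$. Let $\Theta\in C^2(\R^{2N}\times(0,T))$, and suppose that $(x_0,y_0,t_0)$ maximizes
\[
u_k(x,t)-v_k(y,t)-\Theta(x,y,t)
\]
over $Q^{(2)}$. If $u_k(\zeta_0)>M_ku(\zeta_0)$, then at $(x_0,y_0,t_0)$
\[
\partial_t\Theta+\max_\gamma\bigl\{\cG^\gamma_{\zeta_0,\zeta_0'}\Theta+\psi_k^\gamma(\zeta_0)-\psi_k^\gamma(\zeta_0')\bigr\}\ge0.
\]
\end{lemma}

\begin{proof}
Adding $\e|(x,y,t)-(x_0,y_0,t_0)|^2$ to $\Theta$ changes the left side by $O(\e)$. We may therefore assume that the maximum point is unique. Let $M$ be the maximum value, and define
\[
u^n(\zeta)=\max_{\tilde\zeta\in Q}\bigl(u_k(\tilde\zeta)-n|\zeta-\tilde\zeta|^2\bigr),\qquad
v^n(\zeta)=\min_{\tilde\zeta\in Q}\bigl(v_k(\tilde\zeta)+n|\zeta-\tilde\zeta|^2\bigr).
\]
For $\zeta=(x,t)$ and $\zeta'=(y,t')$ put
\[
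Z_n(\zeta,\zeta')=u^n(\zeta)-v^n(\zeta')-\Theta(x,y,t)-n(t-t')^2.
\]
This function is semiconvex near $Q\times Q$, and its maximum over $Q\times Q$ is at least $M$.

Suppose that $\zeta_n,\zeta_n'\in Q$ and $Z_n(\zeta_n,\zeta_n')\ge M-o(1)$. Let $\tilde\zeta_n,\tilde\zeta_n'$ realize $u^n(\zeta_n)$ and $v^n(\zeta_n')$. The three penalty terms are bounded, so $\zeta_n-\tilde\zeta_n$, $\zeta_n'-\tilde\zeta_n'$ and $t_n-t_n'$ tend to zero. Semi-continuity and the uniqueness of the maximum point then give
\begin{equation}\label{conv}
\zeta_n,\tilde\zeta_n\to\zeta_0,\qquad\zeta_n',\tilde\zeta_n'\to\zeta_0',\qquad u_k(\tilde\zeta_n)\to u_k(\zeta_0).
\end{equation}
In particular, all maximum points of $Z_n$ are interior when $n$ is large. By the results of Jensen and Alexandrov we can choose $|p_n|\le1/n$ and a maximum point $(\zeta_n,\zeta_n')$ of $Z_n+\lan p_n,\cdot\ran$ over $Q\times Q$ at which $u^n$ and $v^n$ have second order expansions. These points satisfy \eqref{conv}. Since $M_ku$ is upper semi-continuous, $u_k>M_ku$ at $\tilde\zeta_n$ for large $n$.

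The function $u_k-u^n(\cdot+\zeta_n-\tilde\zeta_n)$ attains its maximum over $Q$ at $\tilde\zeta_n$. Likewise $v_k-v^n(\cdot+\zeta_n'-\tilde\zeta_n')$ attains its minimum at $\tilde\zeta_n'$. We apply Lemma \ref{test} at both points and subtract, obtaining
\[
0\le\partial_tu^n(\zeta_n)-\partial_tv^n(\zeta_n')+\sup_\gamma\bigl\{\cA^\gamma_{\tilde\zeta_n}u^n(\zeta_n)-\cA^\gamma_{\tilde\zeta_n'}v^n(\zeta_n')+\psi_k^\gamma(\tilde\zeta_n)-\psi_k^\gamma(\tilde\zeta_n')\bigr\}.
\]
For large $n$, all jumps of $\cG^\gamma_{\tilde\zeta_n,\tilde\zeta_n'}$ from $(\zeta_n,\zeta_n')$ stay in $Q\times Q$. This operator, applied to $Z_n+\lan p_n,\cdot\ran$, is therefore non-positive at that point. The sum of the two time derivatives vanishes there. Consequently, at $(x_n,y_n,t_n)$,
\[
0\le\partial_t\Theta+\max_\gamma\bigl\{\cG^\gamma_{\tilde\zeta_n,\tilde\zeta_n'}\Theta+\psi_k^\gamma(\tilde\zeta_n)-\psi_k^\gamma(\tilde\zeta_n')\bigr\}+O(1/n).
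\]
The expression in braces is jointly continuous in all the points and in $\gamma$, and $\Gamma$ is compact. Letting $n\to\infty$ proves the lemma.
\end{proof}

We next construct the functions that replace the quadratic penalization. A jump can separate two points at distance $r$ to a distance of order $\omega_3(r)$, which may be far larger than $r$. The estimate below holds on this whole range.

\begin{lemma}\label{pen}
Let $L\ge1$. There are radial, radially non-decreasing functions $\varphi_n\in C^2(\R^N)$, with $\varphi_n=0$ near the origin and $\varphi_n(\xi)=1$ for $|\xi|\ge e^{-n}$, such that for all $0<r\le1$
\begin{equation}\label{penest}
|\xi||D\varphi_n(\xi)|+|\xi|^2\|D^2\varphi_n(\xi)\|\le\frac5{n\,m(r)}\quad\text{if }|\xi|\le(1+L)\omega_3(r).
\end{equation}
\end{lemma}

\begin{proof}
For $s\ge0$ let
\[
\mu(s)=m(e^{-s}),\qquad\ell(s)=-\log\omega_3(e^{-s}),\qquad\kappa(s)=s-\ell(s).
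\]
Then $\ell$ is an increasing homeomorphism of $[0,\infty)$ and $\kappa$ is non-decreasing, so both are Lipschitz. The function $f=1/(\mu\circ\ell^{-1})$ is continuous and non-increasing. We claim that
\begin{equation}\label{div}
\int_0^\infty f=\infty.
\end{equation}
Condition \eqref{O} says that $\int_0^\infty ds/\mu(s)=\infty$. Under the first alternative in \eqref{extra}, we use $\mu\ge\Psi(e^\kappa)$ to get
\[
\int_0^\infty f=\int_0^\infty\frac{1-\kappa'(s)}{\mu(s)}\,ds,\qquad
\int_0^\infty\frac{\kappa'(s)}{\mu(s)}\,ds\le\int_1^\infty\frac{d\lambda}{\lambda\Psi(\lambda)}<\infty.
\]
Under the second alternative, $\ell^{-1}(\tau)\le(\tau+\log C)/\theta$, so $f(\tau)\ge1/\mu((\tau+\log C)/\theta)$. Either way \eqref{div} follows.

Let $c_0=\log(1+L)$. By \eqref{div} there are $\chi_n\in C_c^\infty((n,\infty))$ with $0\le\chi_n\le1$ and $|\chi_n'|\le2$ such that
\[
f_n(\tau)=\chi_n(\tau)\int_{\tau+c_0}^{\tau+c_0+1}f\qquad\text{satisfies}\qquad I_n:=\int f_n\ge n.
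\]
We regard $f_n$ as an element of $C^1_c(\R)$. On its support, $f_n(\tau)\le f(\tau+c_0)$ and $|f_n'(\tau)|\le3f(\tau+c_0)$. Define
\[
\varphi_n(\xi)=\frac1{I_n}\int_{\log(1/|\xi|)}^\infty f_n,\qquad\varphi_n(0)=0.
\]
With $\tau=\log(1/|\xi|)$, the left side of \eqref{penest} is at most $(2f_n(\tau)+|f_n'(\tau)|)/I_n$. The condition on $\xi$ means that $\tau+c_0\ge\ell(\log(1/r))$, and so $f(\tau+c_0)\le1/m(r)$. This proves \eqref{penest}.
\end{proof}

\begin{lemma}\label{lin}
Let $U=\max_i(u_i-v_i)$. If $\phi$ is smooth and $U-\phi$ has an admissible maximum at $\bar\zeta=(\bar x,\bar t)$, then
\begin{equation}\label{lineq}
\partial_t\phi+\max_{i,\gamma}\cA_i^\gamma\phi\ge0\quad\text{at }\bar\zeta.
\end{equation}
\end{lemma}

\begin{proof}
We add to $\phi$ a constant and an arbitrarily small multiple of $|\zeta-\bar\zeta|^2$. We may then assume that $U(\bar\zeta)=\phi(\bar\zeta)$, and that $U<\phi$ at all other points of a cylinder $Q$ which is a neighbourhood of $J(\bar x)\times\{\bar t\}$.

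\emph{Step 1: choice of the mode.} Let $I$ be the set of $i$ with $u_i-v_i=U$ at $\bar\zeta$. Suppose that $i\in I$ and that $u_i\le u_j-c_{i,j}$ at $\bar\zeta$ for some $j\ne i$. Lemma \ref{test}(iii) gives $v_i\ge v_j-c_{i,j}$, so $j\in I$. If this happened for every $i\in I$, we would obtain a loop, and summing the inequalities for $u$ along it would contradict \eqref{loop}. Hence there is $k\in I$ with $u_k(\bar\zeta)>M_ku(\bar\zeta)$.

\emph{Step 2: doubling the variables.} The function
\[
Z(x,y,t)=u_k(x,t)-v_k(y,t)-\phi(x,t)
\]
is upper semi-continuous on $Q^{(2)}$ and non-positive for $x=y$. Given $\delta>0$, choose $r_0>0$ such that $Z<\delta$ when $|x-y|\le2r_0$. Take a smooth $P\ge0$ on $\R^N$ with $P(\xi)=0$ for $|\xi|\le r_0$ and $P(\xi)>\max Z$ for $|\xi|\ge2r_0$. Let $L$ be the constant in \eqref{mod} for $Q$, and let $(x_n,y_n,t_n)$ maximize
\[
Z(x,y,t)-P(x-y)-\delta\varphi_n(x-y)
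\]
over $Q^{(2)}$. This function vanishes at $(\bar x,\bar x,\bar t)$ and is negative when $|x-y|\ge e^{-n}$. Thus $|x_n-y_n|<e^{-n}$ and $Z(x_n,y_n,t_n)\ge0$. By semi-continuity, $\zeta_n=(x_n,t_n)$ and $\zeta_n'=(y_n,t_n)$ tend to $\bar\zeta$, and $u_k(\zeta_n)\to u_k(\bar\zeta)$.

For large $n$ we can therefore apply Lemma \ref{two} with $\Theta=\phi(x,t)+(P+\delta\varphi_n)(x-y)$. The term $\cG^\gamma_{\zeta_n,\zeta_n'}[P(x-y)]$ tends to zero uniformly in $\gamma$, because it is continuous and vanishes when the two points coincide. Hence
\begin{equation}\label{step2}
0\le\partial_t\phi(\bar\zeta)+\max_\gamma\cA_k^\gamma\phi(\bar\zeta)+\delta\max_\gamma G_n^\gamma+o(1),
\end{equation}
where $G_n^\gamma$ is the value of $\cG^\gamma_{\zeta_n,\zeta_n'}[\varphi_n(x-y)]$ at $(x_n,y_n)$.

\emph{Step 3: estimate of $G_n^\gamma$.} Put $\xi=x_n-y_n$ and $r=|\xi|$. Let $\Delta a,\Delta\sigma,\Delta\eta$ be the differences of the coefficients at $\zeta_n$ and $\zeta_n'$. Then
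\begin{align*}
G_n^\gamma={}&\tr(\Delta\sigma\Delta\sigma^*D^2\varphi_n(\xi))+\lan\Delta a,D\varphi_n(\xi)\ran\\
&+\int\bigl[\varphi_n(\xi+\Delta\eta)-\varphi_n(\xi)-\chi_{\{|z|\le1\}}\lan\Delta\eta,D\varphi_n(\xi)\ran\bigr]\nu(dz).
\end{align*}
This is zero if $r=0$. Let $r>0$ and put $\rho=5/(n\,m(r))$. By \eqref{mod} and \eqref{penest}, the two local terms are at most
\[
C\rho\bigl(\omega_1(r)/r+\omega_2(r)^2/r^2\bigr).
\]
Since $0\le\varphi_n\le1$, the integral over $|z|>1$ is at most $\nu(\{|z|>1\})$.

For $|z|\le1$ put $q=L|z|\omega_3(r)/r$. Then $|\Delta\eta|\le qr$, and \eqref{penest} is valid on the ball of radius $(1+q)r$. If $q\le\frac12$, Taylor's formula bounds the integrand by $2\rho q^2$. If $q>\frac12$, radial monotonicity and \eqref{penest} give
\[
\varphi_n(\xi+\Delta\eta)-\varphi_n(\xi)\le\rho\log(1+q),\qquad|\lan\Delta\eta,D\varphi_n(\xi)\ran|\le\rho q.
\]
In the general case the integrand is thus at most $C\rho\min\{q^2,q\}$. In the symmetric case the gradient term has integral zero over $\{|z|\le1,\ q>\frac12\}$, which is a symmetric set of finite measure. What remains is at most $C\rho\log(1+q^2)$. By \eqref{doubling}, in both cases the integral over $|z|\le1$ is at most $C\rho\Psi(\omega_3(r)/r)$.

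Altogether $G_n^\gamma\le C/n+\nu(\{|z|>1\})$, with $C$ independent of $n$ and $\gamma$. We let $n\to\infty$ and then $\delta\to0$ in \eqref{step2}.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
We must show that $U\le0$. The property in Lemma \ref{lin} is preserved when $U$ is divided by a positive constant, so we may assume that $U\le w$. We also have $U(\cdot,T)\le0$.

\emph{Step 1: a local estimate.} Let $O\subset O'$ be bounded open sets, let $\Phi>0$ be smooth on $\R^N$, and let $K>0$. Suppose that
\begin{equation}\label{local}
J(x)\subset O'\ \text{ for }x\in O,\qquad w\le\Phi\ \text{ in }O'\setminus O,\qquad\cA_i^\gamma\Phi\le K\Phi\ \text{ for all }i,\gamma.
\end{equation}
We claim that if $0<t_1\le T$ and $U(\cdot,t_1)\le\Phi$ in $O$, then
\begin{equation}\label{localest}
U\le e^{K(t_1-t)}\Phi\quad\text{in }O\times(0,t_1].
\end{equation}
Let $\phi=e^{K(t_1-t)}\Phi+\e/t$, and note that $\overline O\subset O'$. In $O'\times(0,t_1]$ the function $U-\phi$ is negative for $x\notin O$, for $t=t_1$, and for $t$ near $0$. If it were positive somewhere, it would have an admissible maximum in $O\times(0,t_1)$. But the left side of \eqref{lineq} is at most $-\e/t^2$, which contradicts Lemma \ref{lin}. Letting $\e\to0$ gives \eqref{localest}.

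\emph{Step 2: iteration.} Suppose that for all large $n$ we have $O_n,O_n',\Phi_n,K_n$ satisfying \eqref{local}, with $O_n$ increasing to $\R^N$, and numbers $\delta_n\ge1$ such that
\begin{equation}\label{chain}
e^{\delta_n}\Phi_n\le\Phi_{n-1}\ \text{ in }O_{n-1},\qquad\sum_n\frac{\delta_n}{K_n}=\infty.
\end{equation}
Fix $n'$. We claim, for $n\le n'$ and $t\in(0,T]$, that
\[
U(\cdot,t)\le\Phi_n\ \text{ in }O_n\qquad\text{if}\quad T-t\le\sum_{j=n+1}^{n'}\frac{\delta_j}{K_j}.
\]
For $n=n'$ this follows from the terminal condition. To pass from $n$ to $n-1$, use \eqref{localest} with $t_1=\min\{T,t+\delta_n/K_n\}$, and then \eqref{chain}. Letting $n'\to\infty$, we find that $U\le\Phi_n$ in $O_n\times(0,T]$. By \eqref{chain}, $\Phi_n\to0$ pointwise, so $U\le0$. It remains to construct these objects.

\emph{Step 3: powers.} For $R\ge1$ let $\varrho_R(x)=R+\sqrt{R^2+|x|^2}$ and $b_R=\max\{b,A/R\}$. Then
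\[
R+|x|\le\varrho_R\le2R+|x|,\quad|D\varrho_R|\le1,\quad\|D^2\varrho_R\|\le2/\varrho_R,\quad A+b|x|\le b_R\varrho_R.
\]
Let $p\ge2$. Then $\|D^2\varrho_R^p\|\le2p^2\varrho_R^{p-2}$, so the local terms of $\cA_i^\gamma\varrho_R^p$ are at most $Cp^2\varrho_R^p$, with $C$ independent of $p$ and $R$. The integrand of the non-local term, divided by $\varrho_R^p$, is bounded above by
\begin{equation}\label{integrand}
p^2b_R^2\hat z^2(1+b_R\hat z)^p\ \text{ if }|z|\le1,\qquad\text{and by}\quad2\bigl[(1+b_R\hat z)^p-1\bigr]\ \text{ for all }z.
\end{equation}
The first bound is Taylor's formula. The second uses $\varrho_R(x+\eta)\le(1+b_R\hat z)\varrho_R(x)$ and Bernoulli's inequality.

\emph{Step 4: the case $b>0$.} By our reduction $\nu\ne0$. Fix $R=\max\{1,A/b\}$, so that $b_R=b$. Choose $z_0\in(0,\frac12)$ with $\nu(\{\hat z\ge2z_0\})>0$. Then $S(p)$ is at least a positive multiple of $(1+2bz_0)^p-1$, so $p^2(1+bz_0)^p\le CS(p)$. We use the first bound in \eqref{integrand} for $\hat z\le z_0$ and the second for $\hat z>z_0$. This gives
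\[
\cA_i^\gamma\varrho_R^p\le CS(p)\varrho_R^p\le C'S(p-1)\varrho_R^p\qquad(p\ge2).
\]
The last inequality holds because $S(p)\le(1+b)S(p-1)+1+b\int\hat z^2d\nu$.

Put $s(x)=\log\varrho_R(x)$ and $y_0=\log(1+b)$, and note that $w\le e^{H(s)}$. Define
\begin{gather*}
O_n=\{s<n\},\qquad O_n'=\{s<n+y_0\},\qquad p_n=h(n+y_0)+1,\\
\Phi_n=e^{H(n)+p_n(s-n)},\qquad K_n=C'S(h(n+y_0)),\qquad\delta_n=1.
\end{gather*}
The function $\Phi_n$ is a multiple of $\varrho_R^{p_n}$. We have $s\le s(x)+y_0$ on $J(x)$, and $H(s)\le H(n)+p_n(s-n)$ for $n\le s\le n+y_0$. Hence \eqref{local} holds. For $s<n-1$,
\begin{align*}
1+\log\Phi_n&=H(n)-h(n+y_0)+p_n(s-n+1)\\
&\le H(n-1)+p_{n-1}(s-n+1)=\log\Phi_{n-1}.
\end{align*}
Since $S\circ h$ is non-decreasing, \eqref{G} gives $\sum1/K_n=\infty$. This proves \eqref{chain}.

\emph{Step 5: the case $b=0$.} Now $S(p)=p$. Taking $R=p$ in \eqref{integrand}, so that $b_R=A/p$, we obtain
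\[
\cA_i^\gamma\varrho_p^p\le Cp^2\varrho_p^p\qquad(p\ge2).
\]
By \eqref{G} and monotonicity, $\sum_j4^j/h(4^j+1)=\infty$. The terms with $h(4^j+1)>16^j$ have a finite sum. Let $s_1<s_2<\cdots$ be the remaining powers of $4$. Then
\[
s_n\ge4s_{n-1},\qquad h(s_n+1)\le s_n^2,\qquad\sum_n\frac{s_n}{h(s_n+1)}=\infty.
\]
Define
\begin{gather*}
O_n=B(0,e^{s_n}),\qquad O_n'=B(0,e^{s_n+1}),\qquad p_n=8h(s_n+1),\\
\Phi_n=\bigl(e^{-3s_n/4}\varrho_{p_n}\bigr)^{p_n},\qquad K_n=Cp_n^2,\qquad\delta_n=\tfrac3{16}p_ns_n.
\end{gather*}
In $O_n'\setminus O_n$ we have $\log\Phi_n\ge p_ns_n/4\ge H(s_n+1)\ge\log w$. Thus \eqref{local} holds for large $n$. In $O_{n-1}$ we have $\varrho_{p_n}\le16s_n^2+e^{s_n/4}\le e^{3s_n/8}$ for large $n$, and therefore
\[
\log\Phi_n\le-\tfrac38p_ns_n,\qquad\log\Phi_{n-1}\ge-\tfrac34p_{n-1}s_{n-1}\ge-\tfrac3{16}p_ns_n.
\]
Finally, $\delta_n/K_n$ is a constant multiple of $s_n/h(s_n+1)$. So \eqref{chain} holds, and Theorem \ref{T1} is proved. \hfill$\Box$

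\section{Optimality: proof of Theorem \ref{T2}}\label{S4}
\noindent In both examples all components are equal, so that $u_i-M_iu=1$. It therefore suffices to construct scalar sub- and supersolutions.

\subsection{Proof of Theorem \ref{T2}(i)}
Extend the moduli by $1$ on $[1,\infty)$. Then $m$ is positive, continuous and non-increasing on $(0,\infty)$. Identify $\R^2\times\{0\}\subset\R^N$ with $\mathbb C$, and write $x'=x_1+\mathrm ix_2$ and $r=|x'|$. Put
\[
E_j(x)=\omega_j(r)\,x'/r,\qquad E_j(x)=0\ \text{ if }r=0.
\]
Then $|E_j(x)-E_j(y)|\le2\omega_j(|x-y|)$. To see this, let $|y'|\le|x'|=r$ and $\delta=|x'-y'|$. If $r\le\delta$, the claim is clear. Otherwise
\[
|E_j(x)-E_j(y)|\le\frac{\omega_j(r)}r\,\delta+\omega_j(|y'|)-\frac{\omega_j(r)}r|y'|\le2\delta\,\frac{\omega_j(r)}r\le2\omega_j(\delta).
\]

Let $a=E_1$, let $\sigma$ have first column $\mathrm iE_2$ and all other columns zero, and let
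\[
\eta(x,z)=\chi_{\{|z|\le1\}}\,|z|\,\theta(z)E_3(x).
\]
For \eqref{Psi1} we take $\theta(z)=e^{2\pi\mathrm i/3}$. For \eqref{Psi2} we take $\theta(z)=\pm\mathrm i$, with the sign of the first non-zero coordinate of $z$, so that $\eta$ is odd. The coefficients are bounded, and \eqref{bounds} and \eqref{mod} hold. Call the operator $\cA$.

For $r>0$ and $|z|\le1$ put $q=|z|\omega_3(r)/r$. A jump multiplies $r$ by $|1+q\theta|\ge\sqrt3/2$, and
\[
\cA\log r=\frac{\omega_1(r)}r+\frac{\omega_2(r)^2}{r^2}+\int_{|z|\le1}\bigl[\log|1+q\theta|-q\operatorname{Re}\theta\bigr]\nu(dz).
\]
If $\theta=\pm\mathrm i$, the integrand is $\frac12\log(1+q^2)$. If $\theta=e^{2\pi\mathrm i/3}$, it is $\frac12\log(1-q+q^2)+\frac q2$. The latter function vanishes at $q=0$ and has derivative
\[
\frac{q+q^2}{2(1-q+q^2)}\ge\frac12\min\{q,1\},
\]
so it is at least $\frac14\min\{q^2,q\}$. In both cases
\begin{equation}\label{logr}
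\cA\log r\ge\tfrac14m(r)\qquad(r>0).
\end{equation}

Since \eqref{O} fails, the function
\[
f(r)=\int_0^r\frac{d\rho}{\rho\,m(\rho)}
\]
is finite and continuous. As $m(\rho)\ge1/\rho$ for $\rho\ge1$, we have $f(r)\le f(1)+r$. Take $g_i=f(r)$. We claim that
\[
u(x,t)=f(r)+\tfrac14(T-t)
\]
is a subsolution. Let $\phi$ touch $u$ from above at $(x_0,t_0)$, and let $r_0=|x_0'|$.

If $r_0>0$, the monotonicity of $m$ gives $f(r)\ge f(r_0)+\log(r/r_0)/m(r_0)$ for all $r>0$. Thus $\phi(\cdot,t_0)-(\log r)/m(r_0)$ attains its minimum over $\{r>0\}$ at $x_0$. By \eqref{logr}, $\cA\phi\ge\frac14=-\partial_t\phi$ there, as required.

The case $r_0=0$ cannot occur. Indeed, $\Psi(\lambda)\le C\lambda^2$, so $r^2m(r)\to0$ as $r\to0$. Since $f(r)\ge(\log2)/m(r/2)$, it follows that $f(r)/r^2\to\infty$. But the second difference of $\phi$ at $x_0$, with step $r$ in the direction $x_1$, would be at least $2f(r)$.

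Now let $\bar v=C_1\sqrt{1+|x|^2}+C_2(T-t)$. Choose $C_1$ so that $\bar v\ge f(r)$. Since the coefficients are bounded, we can then choose $C_2$ so that $\partial_t\bar v+\cA\bar v\le0$. The function $v=\bar v\chi_{\{r>0\}}$ is lower semi-continuous, and $v(\cdot,T)\ge f(r)$. A test function touching $v$ from below where $r>0$ also touches $\bar v$ from below. Where $r=0$, all coefficients vanish and such a test function has $\partial_t\phi=0$. Hence $v$ is a supersolution. However, $u>0=v$ when $r=0$ and $t<T$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}(ii)}
Replace $h(s)$ by $\int_{s-1}^sh(\max\{s',0\})\,ds'$. This does not increase $w$, and \eqref{G} still fails. So we may assume that $h\in C^1$.

Let $e_1$ be the first coordinate vector, put $y=y(z)=\log(1+b\hat z)$, and take
\[
\sigma=x_1e_1\otimes e_1,\qquad\eta=b\hat zx_1e_1,\qquad a=\Bigl(1+\int(\chi_{\{|z|\le1\}}b\hat z-y)\,\nu(dz)\Bigr)x_1e_1.
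\]
On functions of $s=\log x_1$, $x_1>0$, the resulting operator acts by
\[
\cA f(s)=f''(s)+\int\bigl[f(s+y)-f(s)-yf'(s)\bigr]\nu(dz).
\]
Define
\[
\vartheta(s)=\int_0^\infty\frac{e^{-|s-s'|}}{S(h(s'))}\,ds'.
\]
This function is positive and $C^1$, and it is integrable because \eqref{G} fails. Moreover
\begin{equation}\label{theta}
|\vartheta'|\le\vartheta,\qquad\vartheta(s)S(h(s))\ge e^{-1}\quad\text{for }s\ge1.
\end{equation}
Let $K$ be large, in particular $K\int_1^\infty\vartheta>T$, and put
\[
\tau(s,t)=T-t-K\int_s^\infty\vartheta,\qquad u(x,t)=e^{H(s)}\max\{\tau,0\}^3\quad(x_1>1).
\]
Then $u=0$ for $1<x_1\le e$, and we extend $u$ by zero to $x_1\le1$. The function $u$ is $C^2$, and
\[
0\le u\le T^3w,\qquad\partial_tu\le0,\qquad u(\cdot,T)=0.
\]
For each $t<T$ it is positive when $x_1$ is large. We claim that, for $K$ large enough,
\begin{equation}\label{subs}
\partial_tu+\cA u\ge0.
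\end{equation}

Where $u=0$ this is clear, since $\partial_tu=0$ and $u(\cdot,t)$ has a global minimum there. Consider a point $(s_0,t_0)$ with $\tau_0=\tau(s_0,t_0)>0$. Then $s_0>1$. Let $p=h(s_0)\ge1$ and
\[
f(s)=e^{p(s-s_0)}K\int_{s_0}^s\vartheta.
\]
The convexity of $H$ and of $\tau\mapsto\max\{\tau,0\}^3$ gives, for $s>0$,
\[
u(s,t_0)\ge e^{H(s_0)}\bigl(\tau_0^3e^{p(s-s_0)}+3\tau_0^2f(s)\bigr),
\]
with equality at $s_0$. Since $\cA e^{ps}\ge0$, it follows that at $(s_0,t_0)$
\[
\partial_tu+\cA u\ge3\tau_0^2e^{H(s_0)}\bigl(\cA f(s_0)-1\bigr).
\]
By \eqref{theta}, $f''(s_0)=K(2p\vartheta+\vartheta')(s_0)\ge Kp\vartheta(s_0)$, and
\[
f(s_0+y)-f(s_0)-yf'(s_0)\ge K\vartheta(s_0)\bigl[e^{py}(1-e^{-y})-y\bigr].
\]
Using $1-e^{-y}\ge ye^{-y/2}$ and $e^{y/2}-1\le\frac12(e^{py}-1)$, we see that the bracket is at least
\[
\tfrac12ye^{-y/2}(e^{py}-1)\ge\frac{\log(1+b)}{2\sqrt{1+b}}\,\hat z\bigl[(1+b\hat z)^p-1\bigr].
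\]
Hence $\cA f(s_0)\ge cK\vartheta(s_0)S(p)\ge cK/e$, where $c>0$ depends only on $b$. (If $b=0$ there is no integral term, and $c=1$.) This proves \eqref{subs} for $K\ge e/c$. So $u$ is the required subsolution.

Finally, consider the Bellman operator
\[
F[\phi]=\partial_t\phi+\max\{\cA\phi+\psi,\,0\},\qquad\psi:=-\partial_tu-\cA u.
\]
The function $\psi$ is continuous, and non-positive by \eqref{subs}. Therefore $F[0]=\max\{\psi,0\}=0$ and $F[u]=\max\{0,\partial_tu\}=0$. \hfill$\Box$

\section{Existence: proof of Theorem \ref{T3}}\label{S5}
\noindent Uniqueness follows from Theorem \ref{T1}. That theorem also applies to any sub- and supersolution of polynomial growth, since \eqref{G} holds for constant $h$. We need two auxiliary constructions.

First, let $c=(c_{i,j})_{i\neq j}$ be numbers whose sums along loops are non-negative. Let $\pi_j(c)$ be the least total cost of a chain of distinct indices from $1$ to $j$, with $\pi_1(c)=0$. Append $j$ to an optimal chain for $i$, and remove the loop if one appears. This shows that
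\begin{equation}\label{path}
\pi_i(c)\ge\pi_j(c)-c_{i,j}\qquad(i\ne j).
\end{equation}

Second, let $y\in\R^N$, let $p\ge2$ be even, and put $\Pi(x)=1+|x-y|^p$. By \eqref{bounds} and Taylor's formula, $|\cA_i^\gamma\Pi|\le\lambda\Pi$ for some $\lambda>0$. For $K>0$ the function
\[
V=K\bigl(e^{(\lambda+1)(T-t)}\Pi-1\bigr)
\]
satisfies
\begin{equation}\label{V}
\partial_tV+|\cA_i^\gamma V|\le-K\Pi,\qquad V\ge K(|x-y|^p+T-t),\qquad V(y,T)=0.
\end{equation}
If $p$ and then $K$ are large, it follows that $F_i[V]\le0\le F_i[-V]$ for all $i$.

\subsection{Barriers}
Let $W$ be a supersolution of polynomial growth. Fix $y\in\R^N$ and $\e>0$, and take $p$ larger than the growth exponents of $\psi$, $g$ and $W$. For large $K$, the vector with components $g_i(y)-\e-V$ is a subsolution.

To construct an upper barrier, choose $\delta>0$ so small that the numbers $c_{i,j}(y,T)-\delta$ have non-negative loop sums. For small $\theta>0$ put
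\[
q_i=(1-\theta)g_i(y)+\theta\,\pi_i\bigl(c(y,T)-\delta\bigr)+\e/2.
\]
By \eqref{path} and the compatibility of $g$,
\[
g_i(y)<q_i<g_i(y)+\e,\qquad q_i>q_j-c_{i,j}(y,T)\quad(i\ne j).
\]
Hence $q_i\ge g_i(x)$ and $q_i\ge q_j-c_{i,j}(x,t)$ for $(x,t)$ in a neighbourhood $O$ of $(y,T)$ in $\Omega$. By \eqref{V}, for large $K$ we have $q_i+V>W_i$ outside $O$ for all $i$.

We claim that $v_i=\min\{W_i,q_i+V\}$ defines a supersolution. Where $v_i=W_i$, a test function for $v_i$ is one for $W_i$, and $M_iv\le M_iW$. Any other point lies in $O$. There $M_iv\le M_i(q+V)\le v_i$, and a test function satisfies $F_i[\phi]\le F_i[V]\le0$. The terminal inequality holds in both cases.

\subsection{Perron's method}
Let $u_i$ be the supremum of the $i$th components of all subsolutions of polynomial growth. Let $u^*$ and $u_*$ be its upper and lower semi-continuous envelopes in $\Omega$. The barriers and Theorem \ref{T1} give
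\[
g_i(y)-\e-V\le u_i\le g_i(y)+\e+V.
\]
So $u$ has polynomial growth, and $u^*=u_*=g$ at $t=T$.

We show that $u^*$ is a subsolution. Let $\phi$ touch $u_i^*$ from above at a point $\zeta_0$ where $u_i^*>M_iu^*$. Put $\phi_\e=\phi+\e|\zeta-\zeta_0|^2$, and let the cylinder $Q$ be a neighbourhood of $J(x_0)\times\{t_0\}$. By the definition of $u^*$, there are subsolutions $u^n\le u$ and maximum points $\zeta_n$ of $u_i^n-\phi_\e$ over $Q$ such that $\zeta_n\to\zeta_0$ and $u_i^n(\zeta_n)\to u_i^*(\zeta_0)$. Since $\limsup M_iu^n(\zeta_n)\le M_iu^*(\zeta_0)$, Lemma \ref{test} gives $F_i[\phi_\e](\zeta_n)\ge0$ for large $n$. Letting $n\to\infty$ and $\e\to0$, we get $F_i[\phi](\zeta_0)\ge0$. Thus $u=u^*$ is the largest subsolution of polynomial growth.

Suppose that $u_*$ is not a supersolution. Then, for some $i$ and some $\zeta_0\in\R^N\times(0,T)$, one of two things happens.

In the first case, $(u_i)_*(\zeta_0)<\theta<M_i(u_*)(\zeta_0)$ for some number $\theta$. Then $M_iu>\theta$ on a small closed ball about $\zeta_0$. On that ball we replace $u_i$ by $\max\{u_i,\theta\}$.

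In the second case, a test function $\phi$ touches $(u_i)_*$ from below at $\zeta_0$, and $F_i[\phi](\zeta_0)>0$. For small $\e$ and $r$, the function $\tilde\phi=\phi+\e(r^2/2-|\zeta-\zeta_0|^2)$ satisfies $F_i[\tilde\phi]>0$ for $|\zeta-\zeta_0|\le r$. For $t<T$ we replace $u_i$ by $\max\{u_i,\tilde\phi\}$. This changes $u_i$ only inside that ball.

In both cases the new vector $\tilde u$ is upper semi-continuous and exceeds $u$ somewhere. It is also a subsolution. Indeed, where $\tilde u_j=u_j$, a test function for $\tilde u_j$ is one for $u_j$, and $M_j\tilde u\ge M_ju$. Where $\tilde u_i>u_i$, either $\tilde u_i<M_i\tilde u$, or every test function touches $\tilde\phi$ from above. This contradicts the maximality of $u$.

Hence $u_*$ is a supersolution, and Theorem \ref{T1} gives $u\le u_*$. So $u$ is a continuous solution. Since every solution is a supersolution, the first assertion of Theorem \ref{T3} is proved.

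\subsection{The situations (a)--(c)}
Extend all data to $t\in\R$ by keeping them constant in $t$ outside $[0,T]$. It suffices to find a supersolution of polynomial growth on $\R^N\times(-1,T]$. The first assertion, applied on that interval, then gives a solution that is continuous on $\R^N\times[0,T]$.

In each situation there are polynomially semiconcave functions $f_i$ on $\R^N\times[-1,T]$ with $f_i\ge f_j-c_{i,j}$ for $i\ne j$. In (a) take $f_i=0$. In (b) take $f_i=\pi_i(c)$, noting that polynomial semiconcavity is preserved by finite sums and minima. In (c), let $\delta>0$ be a lower bound for the loop sums. The functions $\pi_i(c-\delta/d)$ are uniformly continuous, and by \eqref{path} they satisfy the required inequalities with the margin $\delta/d$. Let $f_i$ be mollifications within distance $\delta/(2d)$ of them. These have bounded first and second derivatives.

Suppose that a test function $\phi$ touches $f_i$ from below at $(x,t)$. Take $R=1+A+(1+b)|x|$, so that $J(x)\subset B(0,R)$. Then $|\partial_t\phi|+|D\phi|\le CR^q$ at $(x,t)$, and semiconcavity gives
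\[
\phi(x+\xi,t)\le f_i(x+\xi,t)\le\phi(x,t)+\lan D\phi(x,t),\xi\ran+CR^q|\xi|^2\quad\text{for }x+\xi\in J(x).
\]
Hence $\partial_t\phi+\cA_i^\gamma\phi\le C(1+|x|)^{q+2}$ at that point. By \eqref{V} with $y=0$, the vector $W_i=f_i+K+V$ is therefore a supersolution when $p$ and $K$ are large. This completes the proof of Theorem \ref{T3}. \hfill$\Box$

\end{document}
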